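# A complete class of e-value weighted Benjamini–Hochberg procedures for paired p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoff-assisted variable selection attaches two p-values to each hypothesis. The first-stage p-values may be arbitrarily dependent, while the second-stage ones are independent. Biswas and Ramdas (2026) turn the first stage into weights for the Benjamini–Hochberg (BH) method and ask for an optimal calibrator. We determine what any procedure can achieve in this setting when signals are sparse. We prove, in finite samples, that every procedure controlling the false discovery rate (FDR) divides its error level between one fixed bounded calibrator and adaptively normalized weights. No symmetry, monotonicity or step-up form is assumed. It follows that every such procedure is asymptotically matched in true discoveries by an explicit weighted BH method, run at an arbitrarily slightly larger level. The match holds simultaneously over a nonparametric class of sparse alternatives, and both kinds of weights are needed. We also find the sharp dependence correction for BH applied to combined p-values. For $m$ hypotheses it is $\log\log m$ with Fisher's rule and of order $\sqrt{\log m}$ with Stouffer's.

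**Keywords:** Multiple testing; False discovery rate; Complete class; Calibrator; E-value; Knockoffs.

**MSC (2020):** 62J15; 62C07.

## 1 Introduction

Suppose that $Y\sim N_n(X\beta,\sigma^2I_n)$ with $\sigma$ known, $\Sigma=X^\top X$ invertible and $n\ge 2m$. We wish to test $H_j:\beta_j=0$ for $j=1,\dots,m$. From the knockoff matrix of Barber and Candès (2015), Sarkar and Tang (2022) obtain two independent estimators,
$$
\hat\beta^{(1)}\sim N_m\{\beta,2\sigma^2(2\Sigma-D)^{-1}\},\qquad \hat\beta^{(2)}\sim N_m(\beta,2\sigma^2D^{-1}),
$$
where $D$ is diagonal. Write $U_j$ and $V_j$ for the resulting first-stage and second-stage p-values, and $\mathcal N$ for the set of true nulls. Call a variable $P$ superuniform if $\Pr(P\le t)\le t$ for all $t$. Whatever the design, the following hold.

- **(M1)** $U_j$ is superuniform for each $j\in\mathcal N$.
- **(M2)** Given all the $U_j$ and the non-null $V_j$, the null $V_j$ are independent and superuniform.

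We call this the *paired model*. It also describes a meta-analysis in which only one of two independent studies has a known dependence structure. A *procedure* is any measurable, possibly randomized, map from the pairs to a rejection set $\mathcal R$. It is *valid at level $\alpha$* if
$$
\mathrm{FDR}=E\,\frac{|\mathcal R\cap\mathcal N|}{|\mathcal R|\vee1}\le\alpha
$$
for every $\mathcal N$ and every law satisfying (M1) and (M2).

Biswas and Ramdas (2026) observed that the method of Sarkar and Tang weights each $V_j$ by an e-value computed from $U_j$. They proposed smoother calibrators, in both un-normalized and normalized form, and left the optimal calibrator open. Their question presupposes that calibration is the right way to use the first stage. A procedure of a quite different form might do better, and it is unclear what each form of weighting contributes. We settle these points for sparse signals.

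**Contributions of the paper.**

- We prove a finite-sample inequality that every valid procedure obeys (Theorem 3.2). It extracts from the procedure a single bounded calibrator, which does not depend on the alternative.
- We give a formula for the attainable numbers of true discoveries, and a weighted BH method that attains it (Theorem 3.3). These methods therefore form an asymptotically complete class among all valid procedures.
- We show that neither kind of weight can replace the other (Corollary 4.1).
- We compute the worst-case FDR of BH applied to a monotone combination of $U_j$ and $V_j$, and identify the calibrator that dominates it (Theorem 4.2).

Section 2 reviews earlier work. Section 3 gives the method and the main theorems, and Section 4 applies them to the choice of calibrator. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Review of related methods

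### 2.1 General procedures

Given weights $S_j\ge0$, the weighted BH method at level $\alpha$ finds the largest $r$ for which at least $r$ indices satisfy $V_j\le\alpha rS_j/m$, and rejects those indices (Benjamini and Hochberg, 1995; Genovese et al., 2006). A *calibrator* is a nonincreasing $g\ge0$ on $[0,1]$ with $\int g\le1$ (Vovk and Wang, 2021). Ignatiadis et al. (2024a) showed that independent e-values, such as $g(U_j)$, can serve as weights without normalization.

Alternatively, one can condition on the $U_j$ and treat them as covariates. Weights must then be normalized, possibly with a null proportion estimate (Storey et al., 2004; Ramdas et al., 2019), but they can be learned from held-out hypotheses (Ignatiadis and Huber, 2021). The largest null fraction compatible with the data is given by the infimum of the p-value density (Genovese and Wasserman, 2004; Lei and Fithian, 2018). That quantity appears below as $f_*$.

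For one arbitrarily dependent list of p-values, Benjamini and Yekutieli (2001) divide the level by about $\log m$. Mixtures over a hidden scale show that BH needs this correction (Hommel, 1983; Guo and Rao, 2008). Vovk et al. (2022) use duality to represent admissible homogeneous rules for merging p-values through calibrators. Our lower bounds adapt both ideas.

Every FDR-controlling procedure can be represented through compound e-values (Ignatiadis et al., 2024b) or through e-closure (Xu et al., 2025). In those representations the e-values are arbitrary functions of all the data, so they give no explicit limit on power. Sun and Wang (2026) study admissibility and complete classes when the input is a vector of e-values. We know of no earlier complete class theorem for the paired model.

### 2.2 Knockoff-assisted procedures

Method 1 of Biswas and Ramdas (2026) uses the weights $S_j=g(U_j)$. The Bonferroni–BH method of Sarkar and Tang (2022) is the case $g=\alpha^{-1/2}\mathbb I_{[0,\sqrt\alpha]}$. Method 2 divides these weights by Storey's estimate of the null proportion. Method 3 in effect uses
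$$
S_j=\frac{m(1-\lambda)\,g(U_j)}{\max_k g(U_k)+\sum_k g(U_k)\mathbb I(V_k>\lambda)} .
$$
Its validity does not use (M1). The recommended calibrator is bounded by $1/\alpha$.

## 3 Proposed method and its completeness

The method takes a convex combination of weights of the types used in Methods 1 and 3.

---

**Algorithm 1: BH with hybrid weights**

1. **Input:** the pairs $(U_j,V_j)$, a level $\alpha$, a share $\theta\in[0,1]$, a calibrator $g$, a cutoff $\lambda\in(0,1)$ and a pilot size $n_0$.
2. Set aside $n_0$ hypotheses at random. From their pairs alone, compute a function $w:[0,1]\to[0,1]$. Let $J$ index the other hypotheses.
3. For $j\in J$, put
$$
S_j=(1-\theta)g(U_j)+\theta\,\frac{m\,w(U_j)}{\Delta},\qquad \Delta=\frac{1+\sum_{k\in J}w(U_k)\mathbb I(V_k>\lambda)}{1-\lambda}.
$$
4. Find the largest $r\ge0$ for which at least $r$ indices $j\in J$ satisfy $V_j\le\min(\lambda,\alpha rS_j/m)$.
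5. **Output:** reject those hypotheses.

---

**Theorem 3.1.** *Algorithm 1 is valid at level $\alpha$, for every $m$ and every choice of its inputs and of the rule for $w$.*

This follows from standard arguments. Our main results are converses to it.

Let $f$ be a probability density on $[0,1]^2$, and put $f_*(u)=\operatorname{ess\,inf}_v f(u,v)$. For a procedure $\mathcal R$, define
$$
G_f(u)=\sum_{j=1}^m\int_0^1E\left\{\frac{\mathbb I(j\in\mathcal R)}{|\mathcal R|\vee1}\right\}dv\ \in[0,m],
$$
where in the $j$th term the $j$th pair is fixed at $(u,v)$ and the others are independent draws from $f$. Thus $G_f(u)$ measures the FDR spent on nulls with first-stage value $u$. Method 1 has $G_f\le\alpha g$.

A *budget* is a pair $(a,h)$, where $a\ge0$ and $h\ge0$ is nonincreasing on $[0,1]$. Its *size* is $a+\int h$. Algorithm 1 corresponds to the budget
$$
a=\theta\alpha,\qquad h=(1-\theta)\alpha g. \tag{3.1}
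$$

**Theorem 3.2.** *Let $\mathcal R$ be any procedure valid at level $\alpha$, and let $0<\epsilon<1/64$. There is a budget $(a,h)$ of size $\alpha/(1-8\sqrt\epsilon)$, with $h\le m$, such that*
$$
\int_0^1f_*(u)\{G_f(u)-h(u)\}_+\,du\le a\qquad\text{for every density } f\ge1-\epsilon. \tag{3.2}
$$

Equivalently, $G_f\le h+w_f$ for some $w_f\ge0$ with $\int f_*w_f\le a$. The first term is a multiple of a calibrator and is the same for all $f$. The second may adapt to $f$, but it obeys the population form of the normalization in Step 3.

We now turn to power. In the *two-group model*, the hypotheses are independent and each is non-null with probability $\epsilon$. Null pairs are uniform on the square, and non-null pairs have density $f_1$. The marginal density is $f=1-\epsilon+\epsilon f_1$.

A sequence of such models, indexed by $m$, is *regular* if $\epsilon\to0$ and each $f$ is nonincreasing in $u$, and convex and nonincreasing in $v$. These shape conditions hold for two-sided Gaussian tests with any joint law of the two effect sizes. Indeed, the p-value density at effect size $\mu$ is $e^{-\mu^2/2}\cosh\{\mu\Phi^{-1}(1-v/2)\}$, which is convex and nonincreasing.

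Let $T$ be the number of true discoveries. A sequence of procedures *secures* $s_m$ if $\Pr\{T\ge(1-\eta)s_m\}\to1$ for every $\eta>0$. We use this criterion because expected counts reward gambles, such as rejecting everything with probability $\alpha$.

For measurable $q:[0,1]\to[0,1]$, let $A(q)=m\Pr_f\{V\le q(U)\}$. The *power envelope* of a budget is
$$
s^*(f;a,h)=\sup\left\{r-m\!\int\! q\ :\ 0<r\le A(q),\ \ \int f_*\,(mq-rh)_+\le ar\right\}, \tag{3.3}
$$
with $\sup\emptyset=0$. Here $q$ is the boundary of a rejection region, $r$ counts rejections, and $m\int q$ approximates the number of false ones. The following rule for $w$ attains the envelope.

---

**Algorithm 2: Learning the normalized weights**

1. **Input:** the budget (3.1). For $m\ge3$, put $\ell=\log m$, $\delta=\ell^{-1/8}$, $\lambda=1-\delta$ and $n_0=\lfloor\delta m\rfloor$.
2. A *candidate* is a pair $(q,r)$, where $r$ is an integer in $[\ell^5/2,m]$ and $q:[0,1]\to[0,\lambda]$ is a step function with at most $\ell^3$ pieces. Its breakpoints are multiples of $m^{-4}$ and its values are multiples of $\lambda m^{-4}$. Put
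$$
w_{q,r}=(q-rh/m)_+,\qquad B(q,r)=\frac m\delta\,E_f\{w_{q,r}(U)\mathbb I(V>\lambda)\}.
$$
3. Estimate $A$ and $B$ by replacing $f$ with the empirical law of the pilot pairs. Retain the candidates with $\hat A\ge(1+4\delta)r$ and $\hat B\le(a-3\delta)r$.
4. **Output:** $w=w_{q,r}$ for a retained candidate maximizing $r-m\int q$, or $w=0$ if none is retained.

---

**Theorem 3.3 (Complete class).** *Fix $0<\alpha<\alpha'<1$.*

*(i) For every sequence of procedures valid at level $\alpha$, there are budgets $(a_m,h_m)$ of size at most $\alpha'$ with the following property. Along every regular sequence on which the procedures secure some $s_m\to\infty$,*
$$
s^*(f_m;a_m,h_m)\ge\{1-o(1)\}s_m .
$$

*(ii) For every sequence of budgets $(a_m,h_m)$ of size at most $\alpha$, there are shares $\theta_m$ and bounded calibrators $g_m$ with the following property. Algorithms 1 and 2 at level $\alpha'$ secure $s^*(f_m;a_m,h_m)$ along every regular sequence on which this quantity is at least $\log^5m$.*

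*(iii) For every sequence of procedures valid at level $\alpha$, there are $\theta_m$ and bounded $g_m$ such that, along every regular sequence, Algorithms 1 and 2 at level $\alpha'$ secure every $s_m\ge2\log^5m$ that those procedures secure.*

The proofs of Theorems 3.1–3.3 are in Appendix A.

**Remark 1.** The pair $(\theta_m,g_m)$ in (iii) is chosen before the alternative. One hybrid method therefore matches the competitor across all sparsity levels and signal strengths at once. Designing a procedure on $[0,1]^{2m}$ reduces to choosing one number and one monotone function.

**Remark 2.** The quantity $m\int\{f_*-(1-\epsilon)\}$ is the expected number of signals whose second stage is indistinguishable from noise. Call these signals *silent*. In the Gaussian case they form a fraction $E\exp(-\mu_2^2/2)$ of all signals, where $\mu_2$ is the second-stage effect size. That fraction is near one when knockoff whitening erases the signal, as in the examples of Li and Fithian (2021).

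If there are only $o(s_m)$ silent signals, the budget $(\alpha',0)$ satisfies (i) even for an oracle that knows the two-group model and controls the FDR only there. This is shown after Lemma A.2. In that case, guarding against first-stage dependence is asymptotically free.

## 4 Choice of calibration

**How large the bound must be.** Since $f_*\ge1-\epsilon$ and $\int f_*\le1$, we have $\int f_*h\le\int h+\epsilon\sup h$. Substitution in (3.3) gives
$$
s^*(f;a,h)\le s^*\Big(f;\ a+\int h+\epsilon\sup h,\ 0\Big).
$$
A calibrator whose bound is $o(1/\epsilon)$ thus adds nothing asymptotically to normalized weights. This covers both calibrators in Section 2.2. It is consistent with the nearly identical power of Methods 2 and 3 reported by Biswas and Ramdas (2026). To contribute, a calibrator must reach a height of order $1/\epsilon$.

**Both shares are needed.** For $b,c>0$, consider two families of two-group models.

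- In $\mathcal S_b$, the signal fraction $\epsilon$ ranges over $[\ell^6/m,1/\ell]$. Signals are uniform on $[0,b\epsilon/\ell]\times[0,1]$, so they are silent. The Benjamini–Yekutieli method on the first stage finds them at any level above $b$.
- In $\mathcal A_c$, we have $\epsilon=m^{-1/2}$, and $u_0$ ranges over $[m^{-1/4},1]$. With $v_0=c\epsilon/u_0$, signals have density $2\,\mathbb I(u\le u_0)(1-v/v_0)_+/(u_0v_0)$. Rejecting their support gives a false discovery proportion near $c/(1+c)$.

A sequence of procedures *recovers* a family if it secures $m\epsilon$ along every sequence of models from that family.

**Corollary 4.1.** *Let $\alpha\le1/10$. If $b+c<\alpha$, then Algorithms 1 and 2 at level $\alpha$, with suitable $(\theta_m,g_m)$, recover both families. Conversely, if any procedures valid at level $\alpha$ recover both, then*
$$
b+c\le\alpha+C\alpha^{3/2},
$$
*where $C$ is an absolute constant. Recovering $\mathcal S_b$ alone requires $b\le\alpha+C\alpha^{3/2}$.*

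The proof, in Appendix B, shows that to first order in $\alpha$ the calibrator must pay for $b$ and the normalized share must pay for $c$. The budget
$$
a=c,\qquad h(u)=\min\{m,\ b/(u\log m)\}
$$
attains this frontier. In this sense the truncated reciprocal is the optimal calibrator for silent signals of unknown number.

**Calibrators for classical combination rules.** Let $\phi:[0,1]^2\to[0,1]$ be nondecreasing in each argument, with $\phi(U,V)$ uniform when $U,V$ are independent uniforms. Put $q_t(u)=\sup\{v:\phi(u,v)\le t\}$, with $\sup\emptyset=0$, and define
$$
g_\phi(u)=\max_{1\le r\le m}\frac{q_{\alpha r/m}(u)}{\alpha r/m},\qquad L=\int_0^1g_\phi .
$$

**Theorem 4.2.** *Apply BH at level $\alpha$ to the combined p-values $\phi(U_j,V_j)$.*

*(i) Its rejection set is contained in that of Method 1, run at level $\alpha L$ with the bounded calibrator $g_\phi/L$.*

*(ii) For an absolute constant $C$, its worst-case FDR in the paired model lies between $\min(1,\alpha L)-C\alpha^{1/5}$ and $\min(1,\alpha L)$. The lower bound holds under the global null.*

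*(iii) Let $m\to\infty$ with $1/\log m\le\alpha\le1/2$. For Fisher's rule, $L\sim\log\log m$. For Stouffer's rule with weights $\sqrt\rho$ and $\sqrt{1-\rho}$ on the first and second stages, where $\rho\in(0,1)$ is fixed,*
$$
L\sim\left\{\frac{\rho\log m}{\pi(1-\rho)}\right\}^{1/2}.
$$

The proof is in Appendix B. At a fixed nominal level, BH with Fisher's rule has worst-case FDR tending to one. At nominal level $\alpha_0/\log\log m$, with $\alpha_0\in(0,1)$, its worst-case FDR tends to exactly $\alpha_0$. The dominating calibrator is proportional to $1/\{u\log(e/u)\}$ away from the two ends of $[0,1]$.

## 5 Remarks

Completeness here is relative to the paired model. A method that uses the Gaussian law of the first stage need not be valid in that model, and Theorem 3.2 does not restrict it. For the behaviour of BH under Gaussian dependence, see Dobriban (2026) and Lei (2026). A variance estimate shared by the two stages violates (M2), so that case is also outside our results.

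Theorems 3.1, 3.2 and 4.2(i)–(ii) hold for every $m$. Theorem 3.3 is asymptotic and measures power under independent hypotheses. The tuning of Algorithm 2 was chosen for the proof, and we make no claim about its performance at moderate $m$. By Theorem 3.1, any practical learning rule can replace it without loss of FDR control.

Completeness remains open when a fixed positive fraction of the hypotheses are non-null, and when fewer than polylogarithmically many discoveries are possible.

## Appendix A

We begin with two lemmas. The first relabels part of each alternative as null without changing the law of the data. This is why no assumption on the procedure is needed.

Fix $0<\epsilon<1/64$ and put $\alpha^*=\alpha/(1-8\sqrt\epsilon)$. A *scenario* is a pair $(f,\nu)$, where $f\ge1-\epsilon$ is a density and $0\le\nu\le f_*$ is measurable.

**Lemma A.1.** *Let $\mathcal R$ be valid at level $\alpha$. Take finitely many scenarios $(f_i,\nu_i)$ and probabilities $p_i$ summing to one, and put $N(x)=\sum_ip_i\int_0^x\nu_i$. Then*
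$$
\sum_ip_i\int\nu_iG_{f_i}\le\alpha^*+m\max_{0\le x\le1}\{N(x)-x\}.
$$

*Proof.* Let $\eta\ge0$ be the maximum on the right, and choose $x_0$ with $N(x_0)=\eta$. Setting every $\nu_i$ to zero on $[0,x_0]$ replaces $N(x)$ by $\{N(x)-\eta\}_+\le x$. It lowers the left side by at most $m\eta$. We may therefore assume that $N(x)\le x$ for all $x$.

The null set must not reveal the scenario, so we first give the $\nu_i$ a common mass. Put $\zeta=\sqrt\epsilon$. Let $\tilde\nu_i=\nu_i$ on $[0,\zeta]$ and $\tilde\nu_i=\max(\nu_i,1-\epsilon)$ on $(\zeta,1]$. Then $\nu_i\le\tilde\nu_i\le f_{i*}$, and $t_i=\int\tilde\nu_i$ lies in $[1-2\zeta,1]$. For $x>\zeta$ we have $\int_0^xf_{i*}\le x+\epsilon\le(1+\zeta)x$. Hence
$$
\sum_ip_i\int_0^x\tilde\nu_i\le(1+\zeta)x\qquad\text{for all }x. \tag{A.1}
$$
Define
$$
\nu_i'=(1-8\zeta)\left\{\tilde\nu_i+2(1+2\zeta-t_i)\mathbb I_{(1/2,1]}\right\}.
$$
Every $\nu_i'$ has mass $\pi_0=(1-8\zeta)(1+2\zeta)\in(0,1)$. The coefficient $2(1+2\zeta-t_i)$ lies in $[4\zeta,8\zeta]$, so
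$$
\nu_i'\le(1-8\zeta)f_{i*}+8\zeta(1-\epsilon)\le f_{i*}.
$$
We also have
$$
\sum_ip_i\int_0^x\nu_i'\le\pi_0x\qquad\text{for all }x. \tag{A.2}
$$
For $x\le1/2$ this follows from (A.1). For $x>1/2$ it follows by taking complements, since $\nu_i'\ge(1-8\zeta)(1-\epsilon+4\zeta)\ge\pi_0$ on $(1/2,1]$.

Now place each index in $\mathcal N$ independently with probability $\pi_0$. Independently draw $I$ with $\Pr(I=i)=p_i$. Given $\mathcal N$ and $I$, draw the pairs independently. Null pairs have density $\nu_I'(u)/\pi_0$, and the others have density $\{f_I(u,v)-\nu_I'(u)\}/(1-\pi_0)$.

Given $\mathcal N$ alone, (M1) holds by (A.2). The null $V_j$ are independent uniforms, independent of everything else, so (M2) holds too. The expected false discovery proportion is therefore at most $\alpha$.

Given $I=i$ alone, the labelled pairs are independent and each pair has density $f_i$. The sub-density of a null pair at $(u,v)$ is $\nu_i'(u)$. The conditional expected false discovery proportion is thus $\int\nu_i'G_{f_i}$. It follows that
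$$
\alpha\ge\sum_ip_i\int\nu_i'G_{f_i}\ge(1-8\zeta)\sum_ip_i\int\nu_iG_{f_i}.\qquad\square
$$

**Lemma A.2.** *Along a regular sequence, suppose that some procedures have FDR at most $\alpha<1$ under the two-group model and secure $s_m\to\infty$. Then there are $q:[0,1]\to[0,1]$ and $r\le A(q)$ such that*
$$
mq\le\{1+o(1)\}\,rG_f\ \text{ a.e.},\qquad r-m\int q\ge\{1-o(1)\}s_m ,
$$
*where the $o(1)$ terms do not depend on $u$.*

*Proof.* Choose $s\sim s_m$ such that $\mathcal E=\{T\ge s\}$ has probability tending to one. The FDR under the two-group model is $d=(1-\epsilon)\int G_f\le\alpha$. Put
$$
r_0=\frac s{1-d},\qquad Z=\frac{r_0\,\mathbb I_{\mathcal E}}{|\mathcal R|\vee1}.
$$
Writing FDP for the false discovery proportion, we have $Z\le(1-\mathrm{FDP})/(1-d)$. Hence $EZ\le1$ and $Z\le1/(1-\alpha)$.

Let $P_j=(U_j,V_j)$ and
$$
\psi(u,v)=\frac1m\sum_jE\{Z\,\mathbb I(j\in\mathcal R)\mid P_j=(u,v)\}.
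$$
Then $m\iint\psi f=r_0\Pr(\mathcal E)$ and $m\int\psi(u,v)\,dv\le r_0G_f(u)$.

We next show that truncating $\psi$ at one costs little. We have
$$
\psi(u,v)-1\le\frac1m\sum_j\big[E\{Z\mid P_j=(u,v)\}-EZ\big].
$$
The variables $E(Z\mid P_j)-EZ$ are projections of $Z-EZ$ on orthogonal subspaces. Therefore $\iint(\psi-1)_+^2f\le\operatorname{Var}(Z)/m$. Also $\iint\mathbb I(\psi>1)f\le r_0/m$. The Cauchy–Schwarz inequality gives
$$
m\iint(\psi\wedge1)f\ \ge\ r:=r_0\Pr(\mathcal E)-\frac{\sqrt{r_0}}{1-\alpha}\ \sim\ r_0 .
$$

Set $q(u)=\int(\psi\wedge1)\,dv$. Since $f$ is nonincreasing in $v$, replacing $\psi\wedge1$ by $\mathbb I\{v\le q(u)\}$ cannot lower its integral against $f$. Thus $A(q)\ge r$. Finally $mq\le r_0G_f$, so
$$
r-m\int q\ge r-\frac{r_0d}{1-\epsilon}\sim s.\qquad\square
$$

In the situation of Remark 2, this pair satisfies $\int f_*\,mq\le\{1+o(1)\}rd+o(s_m)\le\alpha'r$ for large $m$. It is therefore feasible in (3.3) for the budget $(\alpha',0)$, as claimed there.

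**Proof of Theorem 3.1.** Condition on the pilot set. For $j\in\mathcal N\cap J$, let $S_j^0$ and $R_j^0\ge1$ be the $j$th weight and the number of rejections after $V_j$ is replaced by $0$. If $j$ is rejected, then $V_j\le\lambda$, and the replacement changes neither the weights nor the number of rejections. By (M2),
$$
E\frac{\mathbb I(j\in\mathcal R)}{|\mathcal R|\vee1}\le E\frac{\mathbb I(V_j\le\alpha R_j^0S_j^0/m)}{R_j^0}\le\frac\alpha m\,ES_j^0 .
$$
By (M1), the calibrator terms contribute at most $(1-\theta)\alpha$ to the sum over $j$. Put $\xi_k=w(U_k)\mathbb I(V_k>\lambda)\in[0,1]$. By (M2) again, the other terms contribute
$$
\theta\alpha\sum_{j\in\mathcal N\cap J}E\frac{(1-\lambda)w(U_j)}{1+\sum_{k\in J\setminus j}\xi_k}\le\theta\alpha\,E\sum_{j\in J}\frac{\xi_j}{1+\sum_{k\in J\setminus j}\xi_k}\le\theta\alpha .
$$
The last step holds because each denominator is at least $\sum_{k\in J}\xi_k$. $\square$

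**Proof of Theorem 3.2.** For a finite mixture $p$ of scenarios and a probability measure $\mu$ on $[0,1]$, put
$$
K(p,\mu)=\sum_ip_i\int\nu_iG_{f_i}-m\int\{N(x)-x\}\,\mu(dx).
$$
Lemma A.1 says that $\sup_p\min_\mu K\le\alpha^*$.

By the minimax theorem of Fan (1953), the supremum and minimum can be exchanged if both domains are convex, the payoff is affine in each argument, and it is continuous in the minimizing argument over a compact domain. These conditions hold with the weak topology for $\mu$, because $N$ is continuous. Hence a single $\mu$ satisfies $K(p,\mu)\le\alpha^*$ for all $p$.

Put $h(u)=m\,\mu([u,1])$, which is nonincreasing and at most $m$. By Fubini's theorem, every scenario satisfies
$$
\int\nu\,(G_f-h)\le a:=\alpha^*-\int h .
$$
Taking $\nu=0$ gives $a\ge0$. Taking $\nu=f_*\mathbb I(G_f>h)$ gives (3.2). $\square$

**Proof of Theorem 3.3.** Part (iii) follows by applying (i) and then (ii) through a level between $\alpha$ and $\alpha'$.

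*Part (i).* Fix $\epsilon_0\in(0,1/64)$ and $\kappa>1$ with $\kappa\alpha/(1-8\sqrt{\epsilon_0})\le\alpha'$. Let $(a_0,h_0)$ be the budget given by Theorem 3.2 for $\epsilon_0$, and take $(a_m,h_m)=(\kappa a_0,\kappa h_0)$. This choice does not involve the alternative.

Along a regular sequence, eventually $f\ge1-\epsilon_0$, and the pair in Lemma A.2 has $mq\le\kappa rG_f$. By (3.2),
$$
\int f_*(mq-rh_m)_+\le\kappa r\int f_*(G_f-h_0)_+\le a_mr .
$$
The pair is therefore feasible in (3.3), which proves (i).

*Part (ii).* We first note that any pair satisfying the last constraint in (3.3) obeys
$$
m\int q\le r\Big(a+\int h\Big)\Big/(1-\epsilon), \tag{A.3}
$$
because $mq\le rh+(mq-rh)_+$ and $f_*\ge1-\epsilon$.

*Step 1: the parameters.* Write $(a_0,h_0)$ for the given budget and $s^*$ for its envelope. Truncating $h_0$ at $m$ does not affect pairs with $r\ge1$, so assume $h_0\le m$. Fix $\eta>0$ with $(1+\eta)\alpha+2\eta<\alpha'$, and put
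$$
h=(1+\eta)(h_0+1/m)+m\,\mathbb I_{[0,m^{-2}]},\qquad a=\alpha'-\int h .
$$
For large $m$ we have $a\ge a_0+\eta$. Take $\theta_m=a/\alpha'$ and $g_m=h/\int h$.

*Step 2: a good candidate exists.* Choose $(q_0,r_0)$ feasible for $(a_0,h_0)$ with $r_0-m\int q_0\ge s^*-1$. Then $r_0\ge\ell^5-1$, and $r_0=O(s^*)$ by (A.3). Let $F(u,v)=\int_0^vf(u,t)\,dt$, which is concave in $v$.

On $(m^{-2},1]$, consider the functions $f_*$, $h_0+1/m$, and $F(\cdot,v_i)$ for all $v_i=(1+\delta)^{-i}\in[m^{-4},1]$. There are $O(\ell/\delta)$ of them, and all are nonincreasing. Their values lie in $[m^{-5},m^2]$, since $f\ge1/2$ and $F(u,1)\le1/u$.

We can therefore split $(m^{-2},1]$ into $O(\ell^2/\delta^2)=o(\ell^3)$ intervals, on each of which every one of these functions varies by a factor of at most $1+\delta$. By concavity, $F(\cdot,v)$ then varies by a factor of at most $(1+\delta)^2$ for every $v\ge m^{-3}$.

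Shrink each interval until its endpoints are multiples of $m^{-4}$, and call the results *blocks*. The discarded set has length $O(\ell^3m^{-4})$ and contributes $o(1)$ to $A(q_0)$. Write $\operatorname{av}_I$ for the average over a block $I$. Define $\bar q=1$ on $[0,m^{-2}]$, $\bar q=0$ on the discarded set, and
$$
\bar q=\min(1,\ m^{-3}+\operatorname{av}_Iq_0)\quad\text{on each block }I.
$$

The function $F_I(v)=\sup_{u\in I}F(u,v)$ is a monotone limit of concave functions, and so is concave. For $u\in I$, Jensen's inequality gives
$$
(1+\delta)^2F(u,\bar q)\ge F_I(\bar q)\ge\operatorname{av}_IF(\cdot,q_0(\cdot)).
$$
Hence $A(\bar q)\ge\{1-o(1)\}r_0$.

Let $t$ be the largest number in $[0,\lambda]$ with $A(t\bar q)\le r_0$. Continuity and the bound $A(\lambda\bar q)\ge\lambda A(\bar q)$ give $A(t\bar q)\sim r_0$. Put $r=\lfloor A(t\bar q)/(1+5\delta)\rfloor$, so that $r\sim r_0$.

The function $w=(t\bar q-rh/m)_+$ vanishes outside the blocks. On a block $I$, for large $m$, we have $rh\ge r_0\operatorname{av}_Ih_0$. Thus $w\le m^{-3}+\operatorname{av}_I(q_0-r_0h_0/m)_+$ there, and
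$$
m\int f_*w\le(1+\delta)a_0r_0+o(1).
$$
Convexity in $v$ gives $f(u,v)\le f_*(u)+2\delta f(u,1/2)$ for $v>\lambda$. Monotonicity gives $xf(u,1/2)\le2F(u,x)$ for $x\in[0,1]$. Consequently
$$
B(t\bar q,r)\le m\int f_*w+4\delta A(t\bar q)\le\{a_0+o(1)\}r .
$$

Round $t\bar q$ up to a multiple of $\lambda m^{-4}$ and call the result $q$. Rounding does not lower $A$, and it raises $B$ by $o(1)$. For large $m$, the pair $(q,r)$ is a candidate with
$$
A(q)\ge(1+5\delta)r,\qquad B(q,r)\le(a-4\delta)r,\qquad r-m\int q\ge\{1-o(1)\}s^*. \tag{A.4}
$$

*Step 3: the pilot sample.* We use Chernoff's bounds in the following form. Let $Z$ be a sum of independent $[0,1]$-valued variables, and let $0<y\le x$. If $EZ\le x$, then $\Pr(Z\ge x+y)\le e^{-y^2/(3x)}$. If $EZ\ge x$, the same bound holds for $\Pr(Z\le x-y)$.

Apply these bounds to $n_0\hat A/m$ and $n_0\delta\hat B/m$. A candidate that violates either of
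$$
A(q)\ge(1+3\delta)r,\qquad B(q,r)\le(a-2\delta)r \tag{A.5}
$$
is retained with probability at most $\exp(-c_0\delta^4r)\le\exp(-c_0\ell^{9/2}/2)$, for a constant $c_0>0$. There are $\exp\{O(\ell^4)\}$ candidates. The same bounds show that the candidate in (A.4) is retained with probability tending to one.

Hence, with probability tending to one, the selected candidate satisfies (A.5) and has $r-m\int q\ge\{1-o(1)\}s^*$.

*Step 4: the remaining hypotheses.* Condition on such a pilot sample, and let $(q,r)$ be the selected candidate. The expected number of $j\in J$ with $V_j\le q(U_j)$ is at least $(1-\delta)(1+3\delta)r\ge(1+\delta)r$. Also $E\Delta\le1/\delta+(a-2\delta)r$. By Chernoff's bounds, with probability tending to one there are at least $r$ such indices and $\Delta\le ar$. On that event,
$$
\frac{\alpha'rS_j}m=\frac{rh(U_j)}m+\frac{ar}\Delta\,w_{q,r}(U_j)\ge q(U_j).
$$
Since $q\le\lambda$, Algorithm 1 rejects every $j\in J$ with $V_j\le q(U_j)$.

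We have $B(q,r)\ge m\int f_*w_{q,r}$, so (A.3) gives $m\int q\le\alpha'r/(1-\epsilon)$. By Chebyshev's inequality, with probability tending to one at most $m\int q+\delta r$ of these indices are null. Therefore
$$
T\ge r-m\int q-\delta r=\{1-o(1)\}\Big(r-m\int q\Big)\ge\{1-o(1)\}s^*.\qquad\square
$$

## Appendix B

**Proof of Corollary 4.1.** Sequences from either family are regular. Put $\tau=b/\ell$.

*Sufficiency.* The budget $a=c$, $h(u)=\min(m,\tau/u)$ has size $b+c+o(1)$. For $\mathcal S_b$, take $q=\mathbb I_{[0,\tau\epsilon]}$ and $r=m\epsilon$, so that $(mq-rh)_+=0$. For $\mathcal A_c$, take $q=v_0\mathbb I_{[0,u_0]}$ and $r=A(q)\ge m\epsilon$, so that $\int f_*\,mq\le cm\epsilon\le ar$. In both cases $r-m\int q\sim m\epsilon$, and Theorem 3.3(ii) applies.

*Necessity.* Let $\alpha'=\alpha+\alpha^2$ and $\kappa=1/(1-\alpha')$. Take the budgets $(a,h)$ of Theorem 3.3(i). Along any sequence from a recovered family, there are feasible pairs with $r-m\int q\ge\{1-o(1)\}m\epsilon$. Since $r\le A(q)\le m\int q+m\epsilon\Pr_{f_1}\{V\le q(U)\}$, this and (A.3) give
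$$
\Pr\nolimits_{f_1}\{V\le q(U)\}\to1,\qquad r\le\{\kappa+o(1)\}m\epsilon. \tag{B.1}
$$

For $\mathcal A_c$, consider the intervals $I=(u_0/\ell,u_0]$. The range of $u_0$ allows a diverging number of disjoint ones, so we can choose $u_0$ with $\int_Ih\to0$. By (B.1), $\int_Iq\ge\{1-o(1)\}c\epsilon$. Restricting the constraint in (3.3) to $I$ yields
$$
c\le\kappa a+o(1). \tag{B.2}
$$

For $\mathcal S_b$, put $y=\sqrt\alpha$ and $y'=-\log(1-y)$, and consider the intervals $I=((1-y)\tau\epsilon,\tau\epsilon]$. The range of $\epsilon$ allows $\{1-o(1)\}\ell/y'$ disjoint ones. We can thus choose $\epsilon$ with $\tau^{-1}\int_Ih\le(y'/b)\int h+o(1)$.

On $I$ we have $f_*\ge1/\tau$, and (B.1) gives $\int_Iq\ge\{y-o(1)\}\tau\epsilon$. Restricting the constraint to $I$ gives $y/\kappa\le a+(y'/b)\int h+o(1)$. Since $a\le\alpha'<y/\kappa$,
$$
b\le\frac{y'}{y/\kappa-\alpha'}\int h+o(1). \tag{B.3}
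$$
The coefficients in (B.2) and (B.3) are $1+O(\sqrt\alpha)$, and $a+\int h\le\alpha'$. Both claims follow. $\square$

**Proof of Theorem 4.2.** Each $q_t$ is nonincreasing with integral $t$, so $q_t(u)\le t/u$.

*Part (i).* If $\phi(u,v)\le\alpha r/m$, then $v\le g_\phi(u)\alpha r/m$. At every $r$, the acceptance of a pair by the combined rule thus implies its acceptance by the weighted rule. This gives the containment. Also $g_\phi\le m/\alpha$.

*Part (ii).* The replacement argument in the proof of Theorem 3.1 bounds the contribution of a null $j$ by
$$
E\max_r\frac{q_{\alpha r/m}(U_j)}r\le\frac{\alpha L}m .
$$
This proves the upper bound.

For the lower bound, let $G(u)$ be the maximum of $mq_{\alpha r/m}(u)/r$ over $\alpha^{-1/2}\le r\le m$, attained at $r(u)$. Put $G=0$ if this range is empty. Each omitted value of $r$ has integral $\alpha$, and $G(u)\le\alpha/u$. Hence, with $\Gamma=\{G\ge2\}$,
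$$
\Lambda:=\int_\Gamma G\ \ge\ \alpha L-\alpha^{1/2}-\alpha\{1+\log(2/\alpha)\}.
$$
We may assume $\Lambda>0$.

Let all hypotheses be null, with independent uniform $V_j$, and put $\eta=\alpha^{1/5}$. Independently of the $V_j$, draw $u$ from the sub-density $\min(1,1/\Lambda)G(u)/(1+\eta)$ on $\Gamma$. Given $u$, set each $U_j$ independently to $u$ with probability $(1+\eta)/G(u)$, and to $1$ otherwise. If no $u$ is drawn, set all $U_j=1$. Each $U_j$ has density at most one on $[0,1)$, so (M1) holds.

Given $u$, the number of $j$ with $U_j=u$ and $V_j<q_{\alpha r(u)/m}(u)$ is binomial with mean $(1+\eta)r(u)$. If it reaches $r(u)$, then BH makes a rejection. By Chernoff's bound,
$$
\mathrm{FDR}\ge\frac{\min(1,\Lambda)}{1+\eta}\left\{1-\exp(-\alpha^{-1/10}/6)\right\}\ge\min(1,\alpha L)-C\alpha^{1/5}.
$$

*Part (iii).* Let $L'=\int\sup_{\alpha/m\le t\le\alpha}q_t(u)/t\,du$. Rounding $t$ up to the grid gives $L\le L'\le(1+1/k)L+2k$ for every integer $k\ge1$. So $L\sim L'$ whenever $L'\to\infty$.

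For Fisher's rule, write $t=x\log(e/x)$, so that $q_t(u)=\min(1,x/u)$. Let $x_1<x_2$ correspond to $t=\alpha/m$ and $t=\alpha$. The ratio $q_t(u)/t$ increases in $x$ for $x\le u$ and decreases for $x\ge u$. The regions $u<x_1$ and $u>x_2$ each contribute at most one. Hence
$$
L'=\int_{x_1}^{x_2}\frac{du}{u\log(e/u)}+O(1)=\log\frac{\log(e/x_1)}{\log(e/x_2)}+O(1)\sim\log\log m .
$$

For Stouffer's rule, let $Z_1=\Phi^{-1}(1-U)$, $Z_2=\Phi^{-1}(1-V)$ and $Z=\sqrt\rho\,Z_1+\sqrt{1-\rho}\,Z_2$. A change of variables gives
$$
L'=\int\sup_{x_2\le x\le x_1}p_x(z)\,dz,
$$
where $p_x$ is the density of $Z_1$ given $Z\ge x$. Here $x_1\sim\sqrt{2\log m}$ and $0\le x_2=O(\sqrt{\log\log m})$.

The density $p_x$ is a mixture of $N(\sqrt\rho\,s,1-\rho)$ densities over $s\ge x$. It is therefore at most $M=\{2\pi(1-\rho)\}^{-1/2}$. Given $Z\ge x\ge0$, the overshoot $Z-x$ exceeds $y$ with probability at most $e^{-xy-y^2/2}$.

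This tail bound has two consequences. First, $p_x(\sqrt\rho\,x)\to M$ as $x\to\infty$. Second, the integral over $z\notin[0,\sqrt\rho\,x_1]$ is $O(1)$. Thus $L'\sim M\sqrt\rho\,x_1$, which is the stated expression. $\square$
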